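# Minority rewards and collective intelligence with more than two options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mann and Helbing found that a crowd choosing between two options becomes almost perfectly accurate if agents are paid for being right when the crowd is wrong. We ask whether this holds with more options, in the plurality version of their model. With three or more options, every scheme that pays only accurate agents, by an amount depending on the tally and the outcome, has an inaccurate equilibrium on some problem. For minority rewards we find a sharp threshold. Take independent factors, uniformly distributed coefficients and a uniform initial allocation, and pass to the limit of many factors. Imitation then leads to perfect accuracy if and only if there are at most 22 options, and to chance-level accuracy as the number of options grows. Optimal accuracy is restored by also paying half the reward to agents who are wrong but dissent from the crowd. With three or more options, no other fraction does this for all coefficient distributions in the same limit.

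---

Groups are often asked to choose among many possibilities: which diagnosis fits a patient, which technology will succeed, which hypothesis will survive testing. They do this well only if their members draw on different information [1], and what members choose to learn depends on how they are paid. Hong, Page and Riolo [2] introduced a model in which this dependence can be studied exactly. Using simulations and a local stability analysis of that model, Mann and Helbing [3] found that market rewards cause herding, whereas *minority rewards* give almost perfect collective accuracy. They recommended paying those who were right when the majority was wrong.

That analysis concerns binary outcomes. Later work has treated linear regression [4] and non-linear binary problems with layered voting [5]. With two options, however, anyone who disagrees with a mistaken crowd is automatically right, so a reward for accuracy cannot be told apart from a reward for dissent. Machine learning suggests that the difference matters. Standard multiclass methods compare the true label with a particular rival [6, 7], and Mukherjee and Schapire [8] showed that the usual conditions on plain accuracy are either too weak or too strong for multiclass boosting. These are worst-case results about arbitrary predictors. They do not say what a population of imitators will do with independent information. Is it still enough to reward accurate minorities when there are more than two options?

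Here we show that in general it is not. We first construct a problem on which all rewards for accuracy share the same inaccurate equilibrium. We then derive the limit of the imitation dynamics for many independent factors, and obtain an explicit threshold above which minority rewards cause herding. For the uniform coefficients used in [3], it lies between 22 and 23 options. Finally, we show that the failure is removed by giving half the reward to mistaken dissenters.

## Results

There are $K\ge2$ options and $n$ factors $x_1,\dots,x_n$, each pointing to one option. Unless stated otherwise, the factors are independent and uniform on $\{1,\dots,K\}$. Factor $i$ has a coefficient $\beta_i>0$. A proportion $\rho_i$ of an infinite population attends to it and votes for $x_i$. For any weights $h$, let $h[k]=\sum_i h_i\mathbf 1\{x_i=k\}$ be the total weight behind option $k$. The outcome, the collective prediction and the collective accuracy are

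$$Y=\arg\max_k\beta[k],\qquad \hat Y=\arg\max_k\rho[k],\qquad C=P(\hat Y=Y),$$

with ties broken independently at random. For $K=2$ this is the model of [2, 3]. The *ideal distribution* $\rho\propto\beta$ errs only when the outcome is itself tied. An *equilibrium* is a distribution in which every attended factor has the greatest expected reward. Attention evolves by imitation (Methods, equation 3).

We call a scheme *accuracy-based* if it pays nothing to inaccurate agents and a common non-negative amount to accurate ones. That amount may be any function of $Y$, $\hat Y$ and the tally $(\rho[1],\dots,\rho[K])$. This covers binary rewards, market rewards and minority rewards with any cut-off.

**Theorem 1.** *For every $K\ge3$ and $\delta>0$ there is a problem with finitely many independent factors on which the ideal distribution has accuracy at least $1-\delta$, while one distribution of attention is an equilibrium of every accuracy-based scheme and has*

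$$C\le\min\left\{\frac{K+1}{2K},\ 2K^{-1/3}\right\}.$$

*No other rule for aggregating the votes cast in this equilibrium is more accurate.*

This problem is specially constructed. To see what happens on typical problems, we study a family of schemes indexed by $\omega\in[0,1]$. Nobody is paid when the crowd is right. When it is wrong, an agent attending to factor $i$ receives

$$R_i=\begin{cases}1&\text{if }x_i=Y,\\ 0&\text{if }x_i=\hat Y,\\ \omega&\text{otherwise.}\end{cases}\tag{1}$$

We call $\omega=0$ *minority rewards*, since it pays exactly those who are right when the crowd is wrong. We call $\omega=\tfrac12$ *dissent rewards*. For $K=2$ all these schemes coincide with that of [3], apart from the treatment of tied votes.

Let the coefficients be sampled independently from a distribution $\nu$ on $(0,1]$. We call $\nu$ *admissible* if $\nu((0,s])\ge cs$ for some $c>0$ and all $s\le1$, so that weak factors are present. Let $v$ be its standard deviation divided by its mean. The uniform distribution is admissible and has $v=1/\sqrt3$.

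Start from the uniform allocation and measure time in units proportional to $\sqrt n$. As $n\to\infty$, the attention $n\rho_i$ at time $t$ approaches a profile $p_t(\beta_i)$, and the accuracy approaches a limit $C(t)$ (Methods, Lemma 3). We call this the *large-problem limit*. Long-run statements about it take $n\to\infty$ first and $t\to\infty$ second.

The threshold involves the maximum $M$ of $K$ independent standard normal variables, through

$$\kappa_K=\frac{2}{\sqrt\pi}\,\frac{\mathbb E(M^2)-1}{\mathbb E(M)}.\tag{2}$$

This number vanishes at $K=2$ and increases strictly and without bound.

| $K$ | 2 | 3 | 5 | 10 | 22 | 23 |
|---|---|---|---|---|---|---|
| $\kappa_K$ | 0 | 0.37 | 0.78 | 1.26 | 1.72 | 1.75 |

**Theorem 2.** *Let $\nu$ be admissible and put $\Lambda=|1-2\omega|\,\kappa_K\,v$. The following hold in the large-problem limit.*

*(a) If $\Lambda<1$, the ideal distribution is evolutionarily stable. That is, in any other population sufficiently close to it in mean square, ideally allocated agents earn more than the population average.*

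*(b) If $\Lambda>1$, a population starting from the uniform allocation has $\limsup_{t\to\infty}C(t)<1$.*

Thus minority rewards fail with only three options once $v>\sqrt3\,\pi/2\approx2.72$. For uniform coefficients we can follow the dynamics to their end point.

**Theorem 3.** *Let $\nu$ be uniform, and use minority rewards in the large-problem limit, starting from the uniform allocation. Then $p_t$ converges in mean square to a profile proportional to $\max(\beta-z,0)$, for some $z\in[0,1)$, and $C(t)$ converges to a limit $C_\infty$.*

*(a) If $K\le22$, then $z=0$ and $C_\infty=1$.*

*(b) If $K\ge23$, then $z>0$ and $C_\infty<1$.*

*(c) As $K\to\infty$, $K\,C_\infty\to1$.*

Above the threshold the population abandons all factors with coefficients below $z$. This is the pattern that Mann and Helbing observed under market rewards. With very many options the crowd is asymptotically no better than a random guess, although perfect prediction is possible.

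Dissent rewards avoid these failures. Call an error *avoidable* if $\beta[\hat Y]<\beta[Y]$. A crowd that makes no avoidable errors has the greatest possible accuracy.

**Theorem 4.** *(a) Use dissent rewards, with any $K$, any finite set of coefficients and any joint distribution of the factors. The ideal distribution is an equilibrium, and avoidable errors have probability zero at every equilibrium. From any initial state with all $\rho_i>0$, their probability has a finite integral over time.*

*(b) Let $K\ge3$, and consider the large-problem limit from the uniform allocation. Then $C(t)\to1$ for every admissible $\nu$ if and only if $\omega=\frac12$.*

Up to a common payment and a change of scale, dissent rewards are the multiclass Winnow update [7]. They can also be read as a vector form of the feedback payoff of [4], and the same half credit appears in the pseudo-loss of AdaBoost.M2 [6]. Part (a) follows from the standard relative-entropy argument for such updates. Our contribution is the impossibility result, the threshold, and the necessity of the value one half.

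## Discussion

The threshold has a simple source. When the crowd is wrong, the minority reward can be split as

$$\mathbf 1\{x_i=Y\}=\tfrac12\big(\mathbf 1\{x_i=Y\}-\mathbf 1\{x_i=\hat Y\}\big)+\tfrac12\,\mathbf 1\{x_i\in\{Y,\hat Y\}\}.$$

The first term moves attention towards factors that would have corrected the error. The second is a bonus for backing either of the two leading contenders. With two options everybody receives this bonus, and it has no effect. With more options it goes disproportionately to the important factors, since these decide which options are in contention. Near the ideal distribution both effects are proportional to the error rate, so neither becomes negligible as the crowd improves. The number $\kappa_Kv$ compares their strengths, and paying mistaken dissenters one half cancels the second effect exactly.

This qualifies the recommendation of [3]. When there are many possible answers, a scheme should distinguish those who shared the crowd's mistake from those who made a different one. By Theorem 1, adjusting the prize for accuracy according to the tally cannot substitute for this distinction.

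Our analysis keeps the assumptions of an infinite population, sincere voting and an observable outcome. The threshold is proved for symmetric options and independent factors, with the number of factors sent to infinity first. We have not treated the opposite order of limits, or estimated the size of the loss just above the threshold. The number 22 belongs to uniform coefficients and to the definition of minority rewards in equation 1. Other accuracy-based schemes are subject to Theorem 1, but may behave differently on random problems.

## Methods and Materials

### Terminology

- $\phi$ and $\Phi$ are the standard normal density and distribution function, $e_K=\mathbb E(M)$, and $y_+=\max(y,0)$.
- $\langle f,g\rangle=\int fg\,d\nu$ for functions of $\beta$, and $\langle f,g\rangle_n=n^{-1}\sum_if_ig_i$ for vectors. The corresponding norms are $\|\cdot\|$ and $\|\cdot\|_n$.
- A *profile* is a function $p\ge0$ with $\langle p,1\rangle=1$ and finite norm. The ideal profile is $p^*=\beta/\langle\beta,1\rangle$.
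- We write $b=\beta/\|\beta\|$ and $r=p/\|p\|$. The angle between them is $\theta\in[0,\pi/2]$, and $\tau=\tan(\theta/2)$.
- Positive constants $c,c'$ may change from line to line and do not depend on $n$.

In the large-problem limit we fix a sample of coefficients whose empirical distribution converges to the admissible distribution $\nu$. Almost every sample has this property.

### Evolutionary dynamics

As in [3], imitation is described by the replicator equation

$$\dot\rho_i=\rho_i\Big(\mathbb E(R_i)-\sum_j\rho_j\mathbb E(R_j)\Big).\tag{3}$$

The right side jumps where the vote can be tied. A trajectory therefore means an absolutely continuous solution in which tied votes may be resolved, at each time, by any randomised rule depending on $x$. The possible right sides form a compact convex set that is upper semicontinuous in $\rho$, so trajectories exist [9]. Our results hold for all of them. Positive proportions remain positive because rewards are bounded.

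### Agreement between two normal votes

Let $A,W$ be independent standard normal vectors in $\mathbb R^K$, and let $B=A\cos\theta+W\sin\theta$. In this subsection $Y=\arg\max A$ and $\hat Y=\arg\max B$. Define

$$U(\theta)=P(Y=\hat Y),\qquad s(\theta)=\mathbb E\big(A_Y\mathbf 1\{Y=\hat Y\}\big),\qquad q=\frac{2s}{e_K(1+\cos\theta)}.$$

By symmetry, $s$ is unchanged if $A_Y$ is replaced by $B_Y$. Option $Y$ leads in $A+tW$ for an interval of $t$, so $U$ is non-increasing. It is continuous, equals 1 only at $\theta=0$, and equals $1/K$ at $\theta=\pi/2$.

**Lemma 1.** *The function $q$ is smooth for $\theta\in[0,\pi/2]$ and analytic for $\theta>0$. As a function of $\tau\in[0,1]$ it is convex and non-increasing, with*

$$q(0)=1,\quad q'(0)=-\kappa_K,\qquad q(1)=\frac2K,\quad q'(1)=-\frac{2(\mathbb E(M^2)-1)}{K-1}.$$

*Proof.* **Small angles.** We have $s=K\,\mathbb E(A_1\Gamma(A_1,B_1))$, where $\Gamma(a,a')=P(A_2<a,B_2<a')^{K-1}$ is symmetric. Gaussian integration by parts gives $s=K(1+\cos\theta)\,\mathbb E(\partial_1\Gamma)$. Given $A_2=A_1$, the condition $B_2<B_1$ reads $W_2<W_1$. Hence, with $Z_j=(W_j-\max(W_1,W_2))_+$,

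$$q=\frac{K(K-1)}{e_K}\int\phi(a)^2\;\mathbb E\prod_{j=3}^K\Phi(a-Z_j\tan\theta)\,da.\tag{4}$$

This is smooth on $[0,\pi/2)$. Integration by parts also gives

$$e_K=K(K-1)\!\int\!\phi^2\Phi^{K-2}da,\qquad \mathbb E(M^2)-1=K(K-1)\!\int\! a\,\phi^2\Phi^{K-2}da,\tag{5}$$

and $(K-2)\int\phi^3\Phi^{K-3}da=2\int a\phi^2\Phi^{K-2}da$. Since $\mathbb E(Z_j)=e_3-e_2=1/(2\sqrt\pi)$, equation 4 yields $q=1-\frac12\kappa_K\theta+O(\theta^2)$, as required.

**Large angles.** Let $S$ be the event $Y=1$. Expansion in Hermite polynomials writes $s$ as a power series in $\cos\theta$ with summable coefficients, which proves analyticity. Its constant term is $e_K/K$, and its linear coefficient is $K\sum_j\mathbb E(A_jA_1\mathbf 1_S)\,\mathbb E(A_j\mathbf 1_S)$.

The mean of the entries of $A$ is independent of their differences, so

$$\sum_j\mathbb E(A_j\mathbf 1_S)=0,\qquad \sum_j\mathbb E(A_jA_1\mathbf 1_S)=\frac1K.$$

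The terms with $j=1$ are $e_K/K$ and $\mathbb E(M^2)/K$, and in each sum the other terms are equal. The linear coefficient is therefore

$$\frac{e_K}{K}\Big(\mathbb E(M^2)+\frac{\mathbb E(M^2)-1}{K-1}\Big).$$

Since $d\cos\theta/d\tau=-1$ at $\tau=1$, this gives $q(1)$ and $q'(1)$.

**Convexity.** Let $P_k$ be the planar points $(A_k,W_k)$ with their centroid subtracted, and let $\mathbf n(\varphi)=(\cos\varphi,\sin\varphi)$. A vertex $P_k$ of their convex hull is extreme in direction $\varphi$ on an arc $|\varphi-\varphi_k|\le\alpha_k$, where $\alpha_k\le\pi/2$. Put $d_k=P_k\cdot\mathbf n(\varphi_k)$. This is non-negative because the points sum to zero.

The event $Y=\hat Y=k$ says that $P_k$ is extreme in both directions $0$ and $\theta$. Also, $\frac12(A_k+B_k)=\cos(\theta/2)\,(A_k,W_k)\cdot\mathbf n(\theta/2)$. The centroid is independent of the $P_k$ and contributes nothing to $s$. Averaging over rotations, we obtain

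$$s=\frac{\cos(\theta/2)}{2\pi}\,\mathbb E\sum_k\int_{|\varphi-\varphi_k|\le\alpha_k-\theta/2}P_k\cdot\mathbf n(\varphi)\,d\varphi ,$$

where the sum is over vertices. Each integral equals $2d_k\,(\sin(\alpha_k-\theta/2))_+$. Thus

$$q=\frac1{\pi e_K}\,\mathbb E\sum_kd_k\,(\sin\alpha_k-\tau\cos\alpha_k)_+ ,$$

which is convex and non-increasing in $\tau$. ∎

By equation 5, $\sqrt\pi\kappa_K/2$ is the mean of the density proportional to $\phi^2\Phi^{K-2}$. It is therefore zero for $K=2$ and strictly increasing in $K$. It is at least $e_K-1/e_K$, which tends to infinity.

### Normal approximation for expected rewards

For a profile $p$ define

$$F(p)=(1+\eta)\,b-(1-\eta)\,r,\qquad \eta=(1-2\omega)(1-q).\tag{6}$$

Lemma 1 gives $|\eta|\le1-2/K$. Let $F_n$ be the same expression for vectors, formed with $\langle\cdot,\cdot\rangle_n$. Let $R_0$ be the reward of an agent who votes uniformly at random, and put

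$$p_i=n\rho_i,\qquad T_n=2\sqrt{Kn}/e_K,\qquad G_i=T_n\big(\mathbb E(R_i)-\mathbb E(R_0)\big).$$

**Lemma 2.** *For all positive $p$ and all rules for tied votes, $\|G\|_n\le c$ and $\max_iG_i\le c$. For each $L$, we have $\|G-F_n(p)\|_n\to0$, uniformly over such rules and such $p$ with $\max_ip_i\le L$.*

*Proof.* For $h\in\mathbb R^n$ put $\tilde h[k]=\sqrt{K/n}\,\big(h[k]-K^{-1}\sum_ih_i\big)$. The covariance of $\tilde h[k]$ and $\tilde g[l]$ is $\langle h,g\rangle_n(\delta_{kl}-1/K)$. Equation 1 gives

$$\langle h,G\rangle_n=\frac2{e_K}\,\mathbb E\Big(\mathbf 1\{\hat Y\ne Y\}\big((1-\omega)\tilde h[Y]-\omega\tilde h[\hat Y]\big)\Big).\tag{7}$$

The right side is at most $c\|h\|_n$, so $\|G\|_n\le c$.

**Upper bound for one factor.** Condition on all factors except $i$. By the Berry–Esseen theorem, their two largest $\beta$-totals differ by more than 1 outside an event of probability $O(n^{-1/2})$. In that case they determine $Y$. Let $a_k$ be the conditional probability of a collective error when $x_i=k$, and let $N=\sum_ka_k$. The random voter earns $N(1+(K-2)\omega)/K^2$.

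If $Y$ is the sole leader among the other votes, an error requires $\hat Y=x_i$, so factor $i$ earns nothing. Otherwise some $k\ne Y$ is a leader among those votes, and $x_i=k$ produces an error for which factor $i$ is not paid. It therefore earns at most

$$\big((1-\omega)a_Y+\omega(N-1)\big)/K.$$

If $a_Y>0$, then $a_k=1$ for all $k\ne Y$, because $\rho_i>0$. Hence $a_Y\le N/K$. Also $N-1\le N(1-1/K)$. So factor $i$ earns no more than the random voter. Allowing for the exceptional event gives $G_i\le c$.

**Convergence.** Now suppose that $\max_ip_i\le L$. As $\|p\|_n\ge1$, the other factors also determine $\hat Y$ outside an event of probability $O(n^{-1/2})$. When they determine both $Y$ and $\hat Y$, factor $i$ earns the same as the random voter. Thus $h=G-F_n(p)$ has entries bounded in terms of $L$.

Take any sequence of such states, and pass to a subsequence on which the Gram matrix of $b,r,h$ converges. Let $(A_k,B_k,H_k)$, for $k=1,\dots,K$, be independent centred normal triples with the limiting matrix as covariance. By the central limit theorem, $(\tilde b,\tilde r,\tilde h)$ converges in law to $(A,B,H)$ with the mean over options subtracted from each vector. The limiting totals $A$ and $B$ have no ties, and second moments are bounded, so the expectation in equation 7 converges. The subtracted means are independent of $(Y,\hat Y)$ and contribute nothing.

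Regressing $H$ on $A$ and $B$ gives, in terms of the limiting inner products,

$$\mathbb E(H_Y)=e_K\langle h,b\rangle,\qquad\mathbb E(H_{\hat Y})=e_K\langle h,r\rangle,\qquad\mathbb E\big(H_Y\mathbf 1\{Y=\hat Y\}\big)=\tfrac12e_Kq\,\langle h,b+r\rangle.$$

For the last identity, both sides vanish when $h$ is orthogonal to $b$ and $r$, and both equal $s$ when $h=b$ or $h=r$. Substitution in equation 7 shows that $\|h\|_n^2=\langle h,G\rangle_n-\langle h,F_n(p)\rangle_n\to0$. ∎

### Collective accuracy in the large-problem limit

The limiting dynamics start from $p_0=1$ and satisfy

$$\dot p=p\,(F(p)-\lambda)=p\,(c_1\beta-c_2p-\lambda),\tag{8}$$

where $\lambda=\langle p,F(p)\rangle$, $c_1=(1+\eta)/\|\beta\|$ and $c_2=(1-\eta)/\|p\|$. Equivalently,

$$\partial_t(1/p)=c_2-(c_1\beta-\lambda)/p.\tag{9}$$

Equation 8 is locally Lipschitz on positive continuous functions on $[0,1]$, and preserves $\langle p,1\rangle=1$. Comparing the scalar equations at two values of $\beta$ shows that $p_t$ is non-decreasing in $\beta$. At its maximum $p\ge\|p\|^2$, so there $F-\lambda\le2/\|\beta\|$. The solution therefore exists for all time, and is bounded above and away from zero on bounded time intervals.

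**Lemma 3.** *Let $\rho$ be a trajectory of equation 3 from the uniform allocation. For each $t$, the mean square over $i$ of $n\rho_i(T_nt)-p_t(\beta_i)$ tends to zero as $n\to\infty$. The accuracy at time $T_nt$ tends to $C(t)=U(\theta(t))$.*

*Proof.* Fix a bounded time interval. Put $p^n_i=n\rho_i(T_nt)$ and $\bar p_i=p_t(\beta_i)$, so that $\dot p^n=p^n(G-\langle p^n,G\rangle_n)$. As long as $\|p^n-\bar p\|_n\le1$, the first part of Lemma 2 bounds $\partial_t\log p_i^n$ from above. Hence $p^n_i$ and $\bar p_i$ are at most some $L$ independent of $n$.

Until this condition fails, both vectors solve $\dot p=p\,(F_n(p)-\langle p,F_n(p)\rangle_n)$ up to an error whose norm is uniformly $o(1)$. For $p^n$ this is the second part of Lemma 2. For $\bar p$ it follows from convergence of the empirical distribution and joint continuity of $p_t(\beta)$.

By Lemma 1 this vector field is Lipschitz in $\|\cdot\|_n$, uniformly in $n$, on the set where $0\le p_i\le L$ and $\|p\|_n\ge\frac12$. Gronwall's inequality gives $\|p^n-\bar p\|_n\to0$ throughout the interval. The statement about accuracy follows from the central limit theorem. ∎

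## Supplementary Information

## Mathematical analysis of stationary states

### A common equilibrium of accuracy-based schemes

*Proof of Theorem 1.* Take $m$ major factors with coefficient 1, where $2\le m<K$, and $d$ minor factors with coefficient $1/(2d)$. Allocate a proportion $1/m$ of the agents to each major factor.

Let $S$ be the set of options that lead the vote. The minor factors have total weight $\frac12$, so $Y$ is the member of $S$ with most minor support. In particular, $Y$ is uniform on $S$ given all the votes.

Condition on the tally, $Y$ and $\hat Y$. By symmetry each major factor is accurate with probability $\rho[Y]\ge1/m$. Let $N_k$ count the minor factors pointing to $k$. Each minor factor is accurate with probability

$$\frac1d\,\mathbb E\Big(\max_{k\in S}N_k\Big)\le\frac1K+\frac1d\Big(\sum_k\operatorname{var}N_k\Big)^{1/2}\le\frac1K+\frac1{\sqrt d}.$$

This is less than $1/m$ for large $d$. The conditioning fixes the payment for accuracy, so the allocation is an equilibrium of every accuracy-based scheme.

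Its accuracy is $\mathbb E(1/|S|)$, and no rule based on the votes does better. For $m=2$ this equals $(K+1)/(2K)$. In general $|S|=m$ unless two major factors agree, so

$$C\le\frac1m+\frac{m(m-1)}{2K}.$$

For $m=\lceil K^{1/3}\rceil$ this is at most $2K^{-1/3}$. Finally, the outcome is tied only if two of the $N_k$ are equal, which has probability less than $\delta$ for large $d$. ∎

### A Lyapunov function for the limiting dynamics

Let $\Omega$ be the set of limit points of $p_t$ in $L^2(\nu)$ as $t\to\infty$.

**Lemma 4.** *The profiles $p_t$ are uniformly bounded, and $\Omega$ is non-empty, compact and connected. Each $p\in\Omega$ is non-decreasing and satisfies $F(p)=\lambda$ almost everywhere on $\{p>0\}$. There is a smooth function $\Psi$ of $(\|p\|,\theta)$ that is constant on $\Omega$ and satisfies $\nabla\Psi=\mu F$, for a scalar $\mu>0$, wherever $\theta>0$.*

*Proof.* Put $\ell=\log\|p\|$. For $\theta>0$,

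$$\nabla\ell=\frac r{\|p\|},\qquad\nabla\theta=-\frac{b-r\cos\theta}{\|p\|\sin\theta}.$$

Equation 6 can therefore be written as

$$F=(1+\eta)\|p\|\sin\theta\,\big(\zeta(\theta)\nabla\ell-\nabla\theta\big),\qquad\zeta(\theta)=\frac1{\sin\theta}\Big(\cos\theta-\frac{1-\eta}{1+\eta}\Big).$$

By Lemma 1, $\zeta$ is smooth on $[0,\pi/2]$. Extend it to a smooth function on $\mathbb R$ with compact support, and let $\chi(u,\theta)$ be its flow at time $u$. Then $\partial_\theta\chi>0$ and $\partial_u\chi=\zeta(\theta)\,\partial_\theta\chi$. Hence $\Psi=-\chi(-\ell,\theta)$ satisfies $\nabla\Psi=\mu F$, where $\mu$ is bounded away from zero whenever $\|p\|$ is bounded.

At finite times $p_t$ is bounded away from zero and $p^*$ is not, so $\theta(t)>0$. Along the trajectory,

$$\dot\Psi=\mu D,\qquad D=\langle p,(F-\lambda)^2\rangle\ge0.\tag{10}$$

In particular, $\zeta\dot\ell-\dot\theta\ge0$.

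Since $\zeta(\pi/2)<0$, we have $\zeta\le-c$ on some interval $[\theta_1,\pi/2]$. The bound $\cos\theta\le1/(\|\beta\|\|p\|)$ puts $\theta$ in this interval whenever $\|p\|$ is large. There $\ell-\int_{\theta_1}^\theta du/\zeta(u)$ is non-increasing in time, and the integral is bounded. Thus $\|p_t\|$ is bounded. It follows that $c_1$ and $\lambda$ are bounded and that $c_2\ge c$, so equation 8 bounds $p_t$ uniformly.

The profiles are monotone, so the trajectory is precompact by Helly's theorem. Its limit set is therefore non-empty, compact and connected. By equation 10, $\Psi$ converges and $D$ is integrable in time. As $D$ is also Lipschitz in time, it tends to zero, and so it vanishes on $\Omega$. ∎

### Stability of the ideal distribution

*Proof of Theorem 2.* Put $\sigma=1-2\omega$. Write

$$r=b\cos\theta+u\sin\theta,\qquad 1=\langle1,b\rangle\,(b+vw),$$

where $u$ and $w$ are unit vectors orthogonal to $b$. The second decomposition holds because $\langle1,b\rangle^2=1/(1+v^2)$. Lemma 1 gives $\eta=\frac12\sigma\kappa_K\theta+O(\theta^2)$, so that in $L^2(\nu)$

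$$F=\theta\,(\sigma\kappa_Kb-u)+O(\theta^2).\tag{11}$$

Also $p-p^*=\alpha b+\gamma u$ for some $\alpha$, with $\gamma=\|p\|\sin\theta$. This difference has mean zero, which forces $|\alpha|\le v\gamma$. In particular, $\|p-p^*\|\le c\,\theta\|p\|$.

**Below the threshold.** Equation 11 gives

$$\langle p^*-p,F(p)\rangle\ge\theta\gamma\,\big(1-\Lambda-O(\theta)\big).$$

This is positive for small $\theta>0$, which proves (a).

**Above the threshold.** The bounded function $h_0=\operatorname{sign}(\sigma)(vb-w)$ has mean zero, and $\langle h_0,\sigma\kappa_Kb-u\rangle\ge\Lambda-1>0$ for every unit $u$ orthogonal to $b$. Restrict $h_0$ to $[\delta,1]$ and subtract its mean on that interval. For small $\delta$ this gives a bounded function $h$ of mean zero, vanishing below $\delta$, such that

$$\langle h,F(p)\rangle\ge c\,\theta\quad\text{for all small }\theta.\tag{12}$$

Suppose that $p^*\in\Omega$. Any $p\in\Omega$ close enough to $p^*$ cannot vanish on all of $(0,\delta]$, so by monotonicity it is positive on $[\delta,1]$. Then $F(p)$ is constant there, so $\langle h,F(p)\rangle=0$, and equation 12 gives $p=p^*$. Since $\Omega$ is connected, it follows that $\Omega=\{p^*\}$ and $\theta(t)\to0$.

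We first show that this convergence would have to be exponentially fast. By equation 11, $\lambda=O(\theta)\to0$. Equation 9 then keeps $p_t$ bounded away from zero on $[\delta,1]$. Thus $J(t)=\langle h,\log(p^*/p_t)\rangle$ satisfies $|J|\le c'\theta$. Equation 12 gives $\dot J\le-c\theta$ for large $t$. Therefore

$$I(t):=\int_t^\infty\theta(t')\,dt'\le\frac{J(t)}c\le\frac{c'}c\,\theta(t)=-\frac{c'}c\,\dot I(t),$$

and $I(t)$ decays exponentially.

However, weak factors cannot lose attention this quickly. We now know that $|\lambda|$ is integrable, and equation 9 gives $\partial_t(1/p)\le2+|\lambda|/p$. Hence $p_t\ge c/t$ everywhere for $t\ge1$. By admissibility, the set where $p^*\le c/(2t)$ has measure at least $c'/t$. So $\|p_t-p^*\|$, and with it $\theta(t)$, is at least a constant times $t^{-3/2}$. This contradicts the decay of $I$.

We conclude that $p^*\notin\Omega$. Thus $\liminf\theta(t)>0$, which proves (b). ∎

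### Stationary solution for uniform coefficients

*Proof of Theorem 3.* Here $\eta=1-q$. By Lemma 4, every limit point has the form

$$p_{z,a}\propto(\beta-z)\,\mathbf 1\{\beta>a\},\qquad0\le a<1,\quad z\le a.$$

The condition that $F$ be constant on its support is

$$\frac q{2-q}=\frac{\|(\beta-z)\mathbf 1\{\beta>a\}\|}{\|\beta\|},\tag{13}$$

with $q$ evaluated at the angle of $p_{z,a}$. The left side lies in $[1/(K-1),1]$, so $a=0$ forces $z=0$. Uniform boundedness keeps $a$ away from 1, and equation 13 then bounds $z$. We may thus identify $\Omega$ with a compact connected set of pairs $(z,a)$.

**Convergence.** Let $\psi(z,a)=\Psi(p_{z,a})$. The function $\Psi$ depends only on $\langle p,\beta\rangle$ and $\|p\|^2$, and every profile has mean one. So the derivatives of $\psi$ are $\mu$ times those of

$$\int_a^1\big(c_1\beta p-\tfrac12c_2p^2-\lambda p\big)\,d\beta,\qquad p=p_{z,a},$$

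with $c_1,c_2,\lambda$ held fixed. At a solution of equation 13 the integrand is stationary in $p$, and only the boundary term remains. At such a solution with $z<a$,

$$\partial_z\psi=0,\qquad\partial_a\psi=-\tfrac12\mu c_2\,p(a+)^2<0.$$

Suppose that $\Omega$ has more than one point. If one of them has $z<a$, the level set of $\psi$ near it is a smooth graph of $a$ over $z$. Being compact and connected, $\Omega$ contains an arc of this graph. The slope vanishes along that arc, so equation 13 holds for a fixed $a>0$ and an interval of $z$. By analyticity it holds for all $z<a$. This is impossible, since its right side diverges as $z\to-\infty$.

Otherwise $\Omega$ is an interval of the diagonal $z=a$, and by analyticity equation 13 holds for all $z=a\in(0,1)$. This is also impossible, since its right side vanishes as $z\to1$.

Hence $p_t$ converges to a single $p_{z,a}$. The quantities $c_1,c_2,\lambda$ also converge, with $\lambda/c_1\to z$. By equation 9, $p_t(\beta)$ has a positive limit for each $\beta>z$. Therefore $a=z\ge0$, as claimed.

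**The equation for the cut-off.** Suppose that $z>0$, and put $y=\sqrt{1-z}\in(0,1)$. Direct integration gives

$$\cos\theta=\frac{y(3-y^2)}2,\qquad\tau=\frac{1-y}{1+y}\sqrt{\frac{2+y}{2-y}}.$$

The right side of equation 13 is $y^3$. That equation can thus be written in either of the forms

$$q=\frac{2y^3}{1+y^3},\qquad\frac{1-q}\tau=g(y):=\frac{1+y+y^2}{1-y+y^2}\sqrt{\frac{2-y}{2+y}}.\tag{14}$$

**The critical number of options.** Our only numerical inputs are the following moments of $M$ [10, 11], which can also be evaluated from equation 5. For $K=22$ the mean is $1.910$ and the variance is $0.268$. For $K=23$ they are $1.929$ and $0.265$. Finally, $e_{13}>1.66$. Allowing for rounding, equation 2 gives

$$\kappa_{22}<1.725<\sqrt3<1.74<\kappa_{23}.$$

For $K\ge23$ we have $\Lambda=\kappa_K/\sqrt3>1$, so (b) follows from Theorem 2.

For $K\le22$ we show that equation 14 has no solution. By Lemma 1, $(1-q)/\tau\le\kappa_K<\sqrt3$. On the other hand,

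$$(1+y+y^2)^2(2-y)-3(1-y+y^2)^2(2+y)=4(1-y)(y^4+y^3+2y-1),$$

which is positive for $0.44\le y<1$. Thus $g(y)>\sqrt3$ on that range. Any solution must have $y<0.44$, and hence $q<0.16$.

If $K\le12$, this contradicts $q\ge2/K$. If $13\le K\le22$, then $q\ge1/11$ gives $y^3\ge1/21$. So $y>0.36$, and $\tau<0.57$ because $\tau$ decreases with $y$. The convex function $q$ lies above its tangent at $\tau=1$. Using $\mathbb E(M^2)\ge e_{13}^2$, we find

$$q\ge\frac1{11}+\frac{2(1.66^2-1)}{21}\times0.43>0.16,$$

again a contradiction. Hence $z=0$, which proves (a).

**Many options.** Gaussian hypercontractivity [12] implies that a set $S$ of normal measure $\xi$ satisfies $P(A\in S,B\in S)\le\xi^{2/(1+\cos\theta)}$. Apply this to each of the $K$ sets on which a given option leads. Since $2/(1+\cos\theta)=1+\tau^2$, we obtain $U\le K^{-\tau^2}$.

The Gaussian Poincaré inequality gives $\mathbb E(M^2)\le e_K^2+1$. Once $e_K\ge1$, the Cauchy–Schwarz inequality therefore gives

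$$q\le\frac{2\sqrt{\mathbb E(M^2)\,U}}{e_K}\le3K^{-\tau^2/2}.$$

For large $K$, it follows that $q<\frac14$ at $\tau=\frac14$. By convexity, $(1-q)/\tau>3$ for all $\tau\le\frac14$. Since $g\le3$, a solution of equation 14 must have $\tau>\frac14$. Then $y^3\le q\le3K^{-1/32}$, so $\cos\theta=O(K^{-1/96})$. As $\tau^2\ge1-2\cos\theta$,

$$\frac1K\le C_\infty\le K^{-1+2\cos\theta}=\frac{1+o(1)}K.$$

This proves (c). ∎

### Dissent rewards and correlated factors

*Proof of Theorem 4.* For (a), normalise the coefficients so that $\sum_i\beta_i=1$. Dissent rewards are

$$R_i=\tfrac12\big(\mathbf 1\{\hat Y\ne Y\}+\mathbf 1\{x_i=Y\}-\mathbf 1\{x_i=\hat Y\}\big).$$

At $\rho=\beta$, the variables $Y$ and $\hat Y$ have the same law given $x$. All factors then have the same expected reward, so this state is an equilibrium.

Let $\varepsilon$ be the probability of an avoidable error. Let $\Delta$ be the smallest positive value of $\beta[Y]-\beta[k]$ over the finitely many configurations and options. For any joint distribution of the factors,

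$$\sum_i(\beta_i-\rho_i)\,\mathbb E(R_i)=\tfrac12\,\mathbb E\big(\beta[Y]-\beta[\hat Y]\big)+\tfrac12\,\mathbb E\big(\rho[\hat Y]-\rho[Y]\big)\ge\tfrac12\Delta\,\varepsilon.$$

At an equilibrium the left side is at most zero, so $\varepsilon=0$. Along a trajectory it is the rate of decrease of the non-negative quantity $\sum_i\beta_i\log(\beta_i/\rho_i)$. Hence

$$\int_0^\infty\varepsilon(t)\,dt\le\frac2\Delta\sum_i\beta_i\log\frac{\beta_i}{\rho_i(0)}.$$

For (b), first take $\omega=\frac12$. Then $F=b-r$, and

$$\frac d{dt}\langle p^*,\log(p^*/p_t)\rangle=-\big(\|p^*\|+\|p_t\|\big)(1-\cos\theta).$$

Thus $1-\cos\theta$ is integrable in time. It is also Lipschitz in time, since the profiles are bounded by Lemma 4. So $\theta\to0$ and $C(t)\to1$.

Now let $\omega\ne\frac12$ and $K\ge3$, so that $|1-2\omega|\kappa_K>0$. Let $\nu$ be the law of the $j$th power of a uniform variable on $(0,1]$, with $j\ge1$. This is admissible and has $v^2=j^2/(2j+1)$. For large $j$ we have $\Lambda>1$, and Theorem 2 shows that $C(t)$ does not tend to 1. ∎
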